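\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Cost}{\mathfrak C}
\newcommand{\cmin}{\mathfrak c_{e,\infty}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Optimal equivariant transport]{A short proof of Huesmann's theorem on optimal transport between random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huesmann showed that two equivariant random measures with finite mean transportation cost, the first of them absolutely continuous, have a unique optimal coupling, and that this coupling is given by a map depending only on the two measures. We derive the theorem from one elementary inequality. It shows that a rapidly minimizing sequence of couplings almost surely accumulates on a single cyclically monotone set. This gives existence, uniqueness and the transport map together, and the optimal coupling is the upper limit of the sequence. No topology on the probability space, no measurable choice of local optimizers and no amenability are needed.
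\end{abstract}
\maketitle

\section{Introduction and Statement of Main Results}

Consider a complete connected non-compact Riemannian manifold $M$ with distance $d$ and volume $m$, together with a countable group $G$ of isometries whose action is free, properly discontinuous and cocompact. The group also acts on a probability space $(\Omega,\mathfrak A,\P)$ by measure preserving maps $\theta_g$. A random measure $\nu^\bullet$ on $M$, or on $M\times M$ with the diagonal action, is \emph{equivariant} if $\nu^{\theta_g\omega}=g_*\nu^\omega$ for all $g$ and $\omega$.

The cost is $c(x,y)=\vartheta(d(x,y))$, where $\vartheta:\R_+\to\R_+$ is continuous, strictly increasing, unbounded and zero at the origin. We keep the standing assumption of \cite{H} on the classical Monge problem:
\begin{itemize}
\item[(M)] Two compactly supported probability measures on $M$, the first absolutely continuous with respect to $m$, have exactly one $c$-optimal coupling, and it is induced by a measurable map.
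\end{itemize}

For equivariant random measures $\lambda^\bullet,\mu^\bullet$ on $M$, let $\Pi_e$ consist of the equivariant random measures $q^\bullet$ on $M\times M$ whose marginals are almost surely $\lambda^\omega$ and $\mu^\omega$. Put
$$
\Cost(q^\bullet)=\sup_{B\in\mathrm{Adm}(M)}\frac1{m(B)}\,\EE\left[\int_{M\times B}c\,dq^\bullet\right],
\qquad \cmin=\inf_{q^\bullet\in\Pi_e}\Cost(q^\bullet).
$$
Here $B\in\mathrm{Adm}(M)$ means that $B$ is a finite nonempty union of translates of some fundamental region. An element of $\Pi_e$ attaining the infimum is an \emph{optimal coupling}. Write $\F=\sigma(\lambda^\bullet,\mu^\bullet)$. Our aim is a short proof of the following result.

\begin{theorem}[{Huesmann \cite[Theorem 1.1]{H}}]\label{main}
Suppose that $\cmin<\infty$ and that $\lambda^\omega\ll m$ almost surely. Then $\lambda^\bullet$ and $\mu^\bullet$ have exactly one optimal coupling $q^\bullet$. Almost surely
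$$q^\omega=(id,T^\omega)_*\lambda^\omega,\qquad T^\omega:\supp\lambda^\omega\to\supp\mu^\omega,$$
where $(\omega,x)\mapsto T^\omega(x)$ is $\F\otimes\B(M)$-measurable.
\end{theorem}

The proof also gives a formula for $q^\bullet$. We write $q(f)=\int f\,dq$, and we call a sequence $(q_n^\bullet)$ in $\Pi_e$ \emph{rapidly minimizing} if $\sum_n(\Cost(q_n^\bullet)-\cmin)<\infty$. Such sequences exist by the definition of $\cmin$.

\begin{theorem}\label{formula}
In the situation of Theorem \ref{main}, let $(q_n^\bullet)$ be rapidly minimizing. Then almost surely
\begin{equation}\label{limsup}
q^\omega(f)=\limsup_{n\to\infty}q_n^\omega(f)\qquad\text{for all }f\in C_c^+(M\times M).
\end{equation}
\end{theorem}

The idea is to take limits for each $\omega$ separately. Cluster points of $(q_n^\omega)$ exist trivially, but one of them has to be singled out measurably and equivariantly. It would not be enough to know that each of them has cyclically monotone support: for the quadratic cost, every translation of $\R^d$ is a cyclically monotone transport of Lebesgue measure to itself. We show instead that all cluster points are supported in \emph{the same} cyclically monotone set, namely the set where $\sum_nq_n^\omega$ is not locally finite. By (M), at most one of them can then have first marginal $\lambda^\omega$, so there is nothing to choose.

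\medskip
Theorem \ref{main} goes back to Huesmann and Sturm \cite{HS} in the case of Lebesgue measure and a point process. The general proof in \cite{H} (we refer to the arXiv version of 2012) has four stages. A minimizer is obtained by compactness of Campbell measures on $M\times M\times\Omega$, with $\Omega$ compact metric. Optimal semicouplings on bounded sets are shown to be unique and measurable in $\omega$. Comparison with optimizers on bounded sets then gives local optimality and uniqueness. Finally, $\F$-measurability is deduced from an approximation theorem, which assumes that the balls of $G$ are F\o lner sets. The same scheme is followed in \cite{HM}, and the compactness argument is used again in \cite{HW}. In the proof below, Lemma \ref{swap} and Proposition \ref{common} take over the work of the first three stages, and a conditional expectation replaces the fourth. The approximation theorems \cite[Theorems 1.2 and 1.3]{H} are separate results, which we neither use nor reprove.

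Several ingredients are borrowed. The cyclic exchange of mass in Lemma \ref{swap} is that of Gangbo and McCann \cite{GM}. Repeating a local improvement in all translates is the central idea of the uniqueness proofs in \cite{HS,H}, and comparing two plans through their sum is classical. Conditioning is a known way to remove extra randomness from an invariant transport, see \cite{HP,LT}. Letting a uniqueness property produce a solution on the given probability space is similar in spirit to the method of Gy\"ongy and Krylov \cite{GK} for stochastic equations. What appears to be new is the application of the exchange to the sum of a minimizing sequence, and the resulting construction \eqref{limsup}.

\subsection{Outline}
Section \ref{s:setup} lists the textbook facts we use and rewrites the cost. Section \ref{s:det} contains two deterministic lemmas. The key inequality and uniqueness are in Section \ref{s:unique}. Section \ref{s:construct} completes the proof of both theorems. Section \ref{s:semi} extends the result to semicouplings.

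\section{Set-up}\label{s:setup}

\subsection{The setting}
A random measure assigns a Radon measure $\nu^\omega$ to each $\omega$ so that $\nu^\bullet(f)$ is measurable for every $f\in C_c^+$, and hence for every Borel $f\ge0$. Random measures that agree almost surely are identified. As $G$ is countable, every event of probability one contains an invariant event of probability one, so equivariance need only be checked almost surely. The coordinate projections of $M\times M$ are $\pi_1,\pi_2$.

A fundamental region is a Borel set whose translates partition $M$. Any two have the same volume, since $m(F)=\sum_gm(F\cap gF')=\sum_gm(g^{-1}F\cap F')=m(F')$. We normalize this volume to be $1$.

For a function $u\ge0$ on $M$ or $M\times M$ put $\bar u=\sum_{g\in G}u\circ g$. Thus $\overline{1_B}\equiv m(B)$ for $B\in\mathrm{Adm}(M)$. If $\phi\in C_c^+(M)$, the sum defining $\bar\phi$ is locally finite. Hence $\bar\phi$ is continuous and $G$-invariant, and therefore bounded by cocompactness.

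\subsection{Three standard facts}
A set $\Gamma\subset M\times M$ is \emph{cyclically monotone} if
$$\sum_{i=1}^kc(x_i,y_i)\le\sum_{i=1}^kc(x_i,y_{i+1})$$
for all $k$ and all $(x_1,y_1),\dots,(x_k,y_k)\in\Gamma$. Indices are always read modulo $k$.

\begin{itemize}
\item[(F1)] A sequence of Radon measures on $M\times M$ that is bounded on each compact set has a vaguely convergent subsequence \cite[Theorem A2.3]{K}. If $q_n\to q$ vaguely, then $q(f)\le\liminf q_n(f)$ for every lower semicontinuous $f\ge0$.
\item[(F2)] Let $E$ be a measurable space and $Q$ a measure on $E\times M$ whose marginal $\alpha$ on $E$ is $\sigma$-finite. Then $Q(de,dy)=\alpha(de)\kappa(e,dy)$ for an $\alpha$-a.e.\ unique probability kernel $\kappa$ \cite[Theorem 6.3]{K}.
\item[(F3)] A probability measure on $M\times M$ with compact, cyclically monotone support is a $c$-optimal coupling of its marginals \cite[Theorem 5.10]{V}.
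\end{itemize}

\subsection{The cost functional}
For a random measure $\gamma^\bullet$ on $M\times M$ define
$$(S\gamma)^\omega=\sum_{g\in G}g_*\gamma^{\theta_g^{-1}\omega}.$$
Reindexing the sum shows that $S\gamma$ is equivariant, and it will be locally finite whenever we use it. The next lemma is a form of the mass transport principle.

\begin{lemma}\label{unfold}
\begin{itemize}
\item[(i)] $\Cost(S\gamma)=\EE[\gamma^\bullet(c)]$.
\item[(ii)] If $q^\bullet$ is equivariant and $u\ge0$ is bounded and Borel, then $S(uq)=\bar u\,q^\bullet$.
\item[(iii)] There is a continuous $w:M\to(0,1]$ such that, with $\hat c(x,y)=\frac12(w(x)+w(y))\,c(x,y)$,
\begin{equation}\label{weighted}
\Cost(q^\bullet)=\EE[q^\bullet(\hat c)]\qquad\text{for every equivariant }q^\bullet.
\end{equation}
In particular, $\Cost$ is additive and positively homogeneous on equivariant random measures.
\end{itemize}
\end{lemma}

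\begin{proof}
(i) Since $\P$ and $c$ are invariant, every $B\in\mathrm{Adm}(M)$ satisfies
$$\EE\int_{M\times B}c\,d(S\gamma)=\sum_g\EE\int 1_B(gy)\,c(x,y)\,\gamma^\bullet(dx,dy)=m(B)\,\EE[\gamma^\bullet(c)].$$

(ii) Sum the identity $g_*(u\,q^{\theta_g^{-1}\omega})=(u\circ g^{-1})\,q^\omega$ over $g$.

(iii) By cocompactness there is $\phi\in C_c^+(M)$ with $\bar\phi>0$ everywhere. Take numbers $t_g>0$ with sum $1$ and put $w=\sum_gt_g\,(\phi\circ g)/\bar\phi$. Then $w$ is continuous and positive, and $\bar w\equiv1$. For $u(x,y)=\frac12(w(x)+w(y))$, part (ii) gives $q^\bullet=S(uq)$. Now apply (i).
\end{proof}

\section{Couplings of deterministic measures}\label{s:det}

\begin{lemma}\label{graph}
Let $p,q$ be measures supported in the same cyclically monotone set. Suppose that $(\pi_1)_*p\le(\pi_1)_*q=\lambda$, where $\lambda\ll m$ is a Radon measure. Then $q=(id,T)_*\lambda$ for a measurable map $T$, and $p\le q$.
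\end{lemma}

\begin{proof}
Write $q(dx,dy)=\lambda(dx)\kappa(x,dy)$ and take compact sets $K_j\uparrow M$. By (F3) and (M), applied after normalization, the restriction of $q$ to $K_j\times K_j$ is zero or concentrated on a graph. So for $\lambda$-a.e.\ $x$ and all $j$ with $x\in K_j$, the restriction of $\kappa(x,\cdot)$ to $K_j$ is concentrated on one point. Hence $\kappa(x,\cdot)$ is a Dirac mass for $\lambda$-a.e.\ $x$, which is the first claim.

The first claim also applies to $p+q$, so $p$ and $q$ are concentrated on the graph of one map $T'$. Therefore $p=(id,T')_*(\pi_1)_*p\le(id,T')_*\lambda=q$.
\end{proof}

\begin{lemma}\label{tight}
If $q_n\to q$ vaguely and $L=\limsup q_n(\hat c)<\infty$, then both marginals of $q_n$ converge vaguely to those of $q$.
\end{lemma}

\begin{proof}
Let $f=h\circ\pi_i$ with $h\in C_c^+(M)$, and let $\varepsilon>0$. The continuous function $f_\varepsilon=(f-\varepsilon\hat c)_+$ has compact support, because $w$ is bounded away from zero on $\supp h$ and $\vartheta(r)\to\infty$. From
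\begin{equation}\label{cutoff}
f_\varepsilon\le f\le f_\varepsilon+\varepsilon\hat c
\end{equation}
we get $\limsup q_n(f)\le q(f)+\varepsilon L$. On the other hand, $q(f)\le\liminf q_n(f)$ by (F1).
\end{proof}

\section{Uniqueness}\label{s:unique}

In this section and the next, the hypotheses of Theorem \ref{main} are in force. Call a tuple $(U_1,\dots,U_k)$ of nonempty bounded open subsets of $M\times M$ \emph{improvable} if, for some $\delta>0$,
\begin{equation}\label{improvable}
\sum_{i=1}^kc(x_i,y_i)\ \ge\ \delta+\sum_{i=1}^kc(x_i,y_{i+1})\qquad\text{whenever }(x_i,y_i)\in U_i\text{ for all }i.
\end{equation}
A coupling of nearly minimal cost cannot put much mass on all these sets at once.

\begin{lemma}\label{swap}
For every improvable tuple there is a constant $C<\infty$ such that
$$\EE\Big[\min_iq^\bullet(U_i)\Big]\ \le\ C\,\big(\Cost(q^\bullet)-\cmin\big)\qquad\text{for all }q^\bullet\in\Pi_e.$$
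\end{lemma}

\begin{proof}
We suppress $\omega$. Put $a=\min_iq(U_i)$. On $\{a>0\}$ let $p_i=1_{U_i}q/q(U_i)$, denote the marginals of $p_i$ by $\alpha_i$ and $\beta_i$, and set
$$\gamma=a\sum_ip_i,\qquad\gamma'=a\sum_i\alpha_i\otimes\beta_{i+1}.$$
On $\{a=0\}$ set $\gamma=\gamma'=0$. These formulas define two random measures with the same marginals. Integrating \eqref{improvable} against $p_1\otimes\dots\otimes p_k$ gives
$$\gamma(c)\ge\gamma'(c)+\delta a.$$

Choose $\phi\in C_c^+(M)$ with $\sum_i1_{U_i}\le\phi\circ\pi_1$, and let $N=\sup\bar\phi$, which does not depend on $q$. Since $\gamma\le(\phi\circ\pi_1)\,q$, Lemma \ref{unfold}(ii) yields $S\gamma\le Nq$. Thus $r=q-\frac1NS\gamma$ is a nonnegative equivariant random measure. As $S\gamma$ and $S\gamma'$ have the same marginals, $q'=r+\frac1NS\gamma'$ belongs to $\Pi_e$. By Lemma \ref{unfold}(i) and (iii),
$$\Cost(q)=\Cost(r)+\tfrac1N\EE[\gamma(c)]\ \ge\ \Cost(q')+\tfrac\delta N\EE[a]\ \ge\ \cmin+\tfrac\delta N\EE[a].$$
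So $C=N/\delta$ works.
\end{proof}

\begin{proposition}\label{common}
If $(q_n^\bullet)$ is rapidly minimizing, then
$$\Gamma^\omega=\Big\{z\in M\times M:\ \sum_nq_n^\omega(U)=\infty\text{ for every open }U\ni z\Big\}$$
is almost surely cyclically monotone.
\end{proposition}

\begin{proof}
Fix an improvable tuple. Apply Lemma \ref{swap} to $\frac1j(q_1^\bullet+\dots+q_j^\bullet)\in\Pi_e$, multiply by $j$, and let $j\to\infty$. Monotone convergence gives
$$\EE\Big[\min_i\sum_nq_n^\bullet(U_i)\Big]\ \le\ C\sum_n\big(\Cost(q_n^\bullet)-\cmin\big)<\infty.$$
So almost surely at least one $U_i$ is disjoint from $\Gamma^\omega$. Outside a single null set, this holds for all improvable tuples drawn from a fixed countable base of bounded open sets. But if points $z_1,\dots,z_k\in\Gamma^\omega$ violated cyclical monotonicity, then by continuity of $c$ they would have basic neighbourhoods forming an improvable tuple.
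\end{proof}

\begin{corollary}\label{unique}
There is at most one optimal coupling $q^\bullet$, and if it exists then $q^\omega$ is almost surely induced by a map.
\end{corollary}

\begin{proof}
If $p^\bullet$ and $q^\bullet$ are optimal, possibly equal, then $p^\bullet,q^\bullet,p^\bullet,q^\bullet,\dots$ is rapidly minimizing, with $\Gamma^\omega=\supp p^\omega\cup\supp q^\omega$. By Proposition \ref{common} and Lemma \ref{graph}, almost surely $q^\omega$ is induced by a map and $p^\omega\le q^\omega\le p^\omega$.
\end{proof}

\section{Construction}\label{s:construct}

\subsection{The upper limit}

\begin{proposition}\label{exist}
For every rapidly minimizing sequence $(q_n^\bullet)$ there is an optimal coupling $q^\bullet$ satisfying \eqref{limsup} almost surely.
\end{proposition}

\begin{proof}
Put $\ell(\omega)=\liminf q_n^\omega(\hat c)$. By \eqref{weighted} and Fatou's lemma, $\EE[\ell]\le\cmin$. Choose an invariant event $\Omega_0$ of probability one on which $\ell<\infty$, $\lambda^\omega\ll m$, the set $\Gamma^\omega$ is cyclically monotone, and every $q_n^\omega$ has marginals $\lambda^\omega$ and $\mu^\omega$.

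Fix $\omega\in\Omega_0$. By (F1), every subsequence of $(q_n^\omega)$ has a vague cluster point, and every cluster point $p$ satisfies $(\pi_1)_*p\le\lambda^\omega$. Moreover $\supp p\subset\Gamma^\omega$. Indeed, a point outside $\Gamma^\omega$ has an open neighbourhood $U$ with $q_n^\omega(U)\to0$, and then $p(U)=0$.

Let $q^\omega$ be a cluster point of a subsequence along which $q_n^\omega(\hat c)\to\ell(\omega)$. Then $q^\omega(\hat c)\le\ell(\omega)$ by (F1), and $q^\omega$ has marginals $\lambda^\omega$ and $\mu^\omega$ by Lemma \ref{tight}. Lemma \ref{graph} now shows that $p\le q^\omega$ for every cluster point $p$ of the full sequence. For $f\in C_c^+(M\times M)$, the number $\limsup q_n^\omega(f)$ is the maximum of $p(f)$ over these cluster points. This proves \eqref{limsup}.

Put $q^\omega=q_1^\omega$ outside $\Omega_0$. By \eqref{limsup}, $q^\bullet$ inherits measurability and equivariance from the $q_n^\bullet$. Hence $q^\bullet\in\Pi_e$ and $\Cost(q^\bullet)=\EE[q^\bullet(\hat c)]\le\EE[\ell]\le\cmin$.
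\end{proof}

\subsection{The map is a factor}

\begin{proof}[Proof of Theorems \ref{main} and \ref{formula}]
By Corollary \ref{unique} and Proposition \ref{exist}, there is exactly one optimal coupling $q^\bullet$, and it satisfies \eqref{limsup}. It remains to find an $\F\otimes\B(M)$-measurable version of the map.

Restrict the measure $\P(d\omega)\,q^\omega(dx,dy)$ to $\F\otimes\B(M)\otimes\B(M)$. Its marginal $\P(d\omega)\lambda^\omega(dx)$ is $\sigma$-finite, being finite on $\{\lambda^\bullet(K)\le j\}\times K$ for $K$ compact and $j\in\mathbb N$. So (F2) provides an $\F\otimes\B(M)$-measurable kernel $\kappa$. The random measure
$$\tilde q^\omega(dx,dy)=\lambda^\omega(dx)\,\kappa(\omega,x,dy)$$
is $\F$-measurable, and by construction
$$\tilde q^\bullet(f)=\EE[q^\bullet(f)\mid\F]\qquad\text{a.s., for every Borel }f\ge0.$$
Taking $f=h\circ\pi_2$ gives $\tilde q^\bullet(h\circ\pi_2)=\mu^\bullet(h)$ almost surely. Next, $\theta_g$ preserves $\P$, and it preserves $\F$ because $\lambda^\bullet$ and $\mu^\bullet$ are equivariant. Hence almost surely
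$$\tilde q^\bullet(f)\circ\theta_g=\EE[q^\bullet(f)\circ\theta_g\mid\F]=\EE[q^\bullet(f\circ g)\mid\F]=\tilde q^\bullet(f\circ g).$$
Radon measures are determined by countably many test functions, so $\tilde q^\bullet\in\Pi_e$. Taking $f=\hat c$ shows that $\tilde q^\bullet$ is optimal. Therefore $\tilde q^\bullet=q^\bullet$.

Since $q^\omega$ is induced by a map, $\kappa(\omega,x,\cdot)$ is a Dirac mass for $\lambda^\omega$-a.e.\ $x$, almost surely. Let $T^\omega(x)$ be the location of this mass, and put $T^\omega(x)=x$ on the measurable set where $\kappa$ is not a Dirac mass. Then $T$ is $\F\otimes\B(M)$-measurable and $q^\omega=(id,T^\omega)_*\lambda^\omega$. Finally $T^\omega_*\lambda^\omega=\mu^\omega$, so $T^\omega$ takes values in $\supp\mu^\omega$ outside a $\lambda^\omega$-null set.\footnote{To remove this exceptional set, which is $\F\otimes\B(M)$-measurable, send it to an $\F$-measurable point of $\supp\mu^\omega$. For example, in a countable base choose successively the first set of positive $\mu^\omega$-mass and diameter at most $2^{-j}$ whose closure lies in the set chosen before, and intersect. If $\mu^\omega=0$, then $\supp\lambda^\omega$ is empty.}
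\end{proof}

\section{Semicouplings}\label{s:semi}

For unequal intensities, \cite{H} relaxes one of the marginal constraints. The proof above covers this case too. The device of leaving unused mass in place is due to Figalli \cite{F} and is also used in \cite{H}.

\begin{theorem}
Let $\lambda^\bullet,\mu^\bullet$ be equivariant, with $\lambda^\omega\ll m$ almost surely. Let $\Pi$ be the class of equivariant $q^\bullet$ defined by one of the conditions
\begin{itemize}
\item[(a)] $(\pi_1)_*q^\bullet=\lambda^\bullet$ and $(\pi_2)_*q^\bullet\le\mu^\bullet$;
\item[(b)] $(\pi_1)_*q^\bullet\le\lambda^\bullet$ and $(\pi_2)_*q^\bullet=\mu^\bullet$.
\end{itemize}
If $\inf_\Pi\Cost<\infty$, then $\Cost$ has a unique minimizer in $\Pi$. It is $\F$-measurable and concentrated on the graph of an $\F\otimes\B(M)$-measurable map.
\end{theorem}

\begin{proof}
Sections \ref{s:unique} and \ref{s:construct} use the constraint on the second marginal only through its stability under convex combinations, vague limits and conditional expectation given $\F$. They therefore remain valid if ``$=\mu^\bullet$'' is replaced by ``$\le\mu^\bullet$'' or by ``$\ge\mu^\bullet$''. (In the latter case, \eqref{cutoff} shows that finite cost makes the second marginal almost surely Radon.) The first replacement proves (a). Let $\Pi_\ge$ be the class given by the second.

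In case (b), each $q^\bullet\in\Pi$ yields an element of $\Pi_\ge$ with the same cost, namely
$$q_+^\bullet=q^\bullet+(id,id)_*\big(\lambda^\bullet-(\pi_1)_*q^\bullet\big).$$
So $\Pi_\ge$ has a unique minimizer $p^\bullet$, and $\Cost(p^\bullet)\le\inf_\Pi\Cost$. Let $\nu^\bullet\ge\mu^\bullet$ be its second marginal, and let $\rho\le1$ be the density of $\P(d\omega)\mu^\omega(dy)$ with respect to $\P(d\omega)\nu^\omega(dy)$ on $\F\otimes\B(M)$. Then $\rho(\omega,y)\,p^\omega(dx,dy)$ belongs to $\Pi$, is $\F$-measurable and is dominated by $p^\bullet$. Thus it is a minimizer of the required form, and the two infima agree.

Consequently every minimizer $q^\bullet\in\Pi$ has $q^\bullet_+=p^\bullet$. Comparing second marginals gives $\lambda^\bullet-(\pi_1)_*q^\bullet=\nu^\bullet-\mu^\bullet$. Hence $q^\bullet=p^\bullet-(id,id)_*(\nu^\bullet-\mu^\bullet)$, which proves uniqueness.
\end{proof}

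\end{document}
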